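\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\J}{\mathcal J}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\supp}{\operatorname{supp}}

\title{Exact Asymptotics for Sparse Linear Regression with Generalized Elastic-Net Penalty and Correlated Gaussian Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized elastic net combines an $\ell_r$-norm loss ($1\le r\le\infty$), a nonconvex $\ell_q$ penalty ($0<q<1$) and a ridge term. It is intended for correlated predictors that far outnumber the observations. We analyze its global minimizers when $p/n\to\infty$ and $\log p=o(n)$, with tuning parameters on the critical scale. The predictors are Gaussian, and their correlation matrix is arbitrary as long as its spectrum is bounded above, and also bounded below if the ridge term is absent. The signal has bounded variance, and the noise is i.i.d.\ with finite variance. We prove that the optimal value is asymptotically that of a deterministic problem, in which the loss is replaced by a function of the prediction error. This function is the value of a one-dimensional stochastic control problem, and it depends on neither the correlation matrix nor the signal. The prediction error of a global minimizer is asymptotically the terminal time of a nearly optimal control. We solve the control problem for the square-root loss and for interpolation. As an application, we consider noiseless data, groups of $g$ positively equicorrelated predictors, and equal nonzero coefficients. There a suitably tuned generalized elastic net needs strictly fewer observations than the convex elastic net, but the best relative saving is only of order $(\log g)/g$ for large $g$.
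\end{abstract}

\noindent\textbf{Keywords:} Sparse linear regression, Generalized elastic net penalty, Correlated predictors, Exact asymptotics, Stochastic control, Grouping effect

\section{Introduction}\label{intro}

We study linear regression with $n$ observations and $p\gg n$ predictors. The response $y\in\R^n$ and the sample matrix $X\in\R^{n\times p}$ are related by
$$
y=X\beta^*+\varepsilon ,
$$
where $\beta^*\in\R^p$ is unknown and the noise $\varepsilon$ need not be Gaussian. The Lasso \cite{lasso} estimates $\beta^*$ with an $\ell_1$ penalty. Among strongly correlated predictors it tends to keep only a few, so Zou and Hastie \cite{net} added a ridge term, which encourages such predictors to be selected together. In another direction, an $\ell_q$ penalty with $0<q<1$ can recover sparse vectors from fewer observations than the $\ell_1$ penalty \cite{cs}.

Ding, Yao, Li and Xiao \cite{ding} combine both ideas with an $\ell_r$-norm loss, whose exponent is chosen to suit the noise. After a rescaling of the tuning parameters, their generalized elastic net is
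\begin{equation}\label{model}
\min_{\beta\in\R^p}\Big\{F_n(\beta):=n^{-1/r}\|y-X\beta\|_r+P(\beta)\Big\},
\qquad
P(\beta):=\lambda_1M^{q/2-1}\|\beta\|_q^q+\lambda_2\|\beta\|_2^2,
\end{equation}
where $M:=n/(2\log(p/n))$. They prove lower bounds for the nonzero entries of stationary points, and they give two reweighted algorithms. The statistical case for the model is made by experiments. This leaves two questions. What does \eqref{model} estimate when the predictors are correlated? And does the gain from nonconvexity survive when the ridge term is strong enough to select whole groups?

Error bounds with unspecified constants, such as those for concave penalties in \cite{zz}, cannot settle these questions, because the methods being compared often have the same rate. Exact results are available for convex penalties \cite{dt,bm,tah}, including the Lasso with correlated Gaussian predictors \cite{cmw}. For the global minimizer with $q<1$, less is known even with independent predictors. Wang, Xu and Tang \cite{wxt} found recovery thresholds as $n/p\to1$, and Stojnic \cite{sto} obtained one-sided bounds. Zheng et al.\ \cite{zheng} described the risk by the non-rigorous replica method. Vilucchio et al.\ \cite{vil} proved the replica-symmetric formula for a class of nonconvex models under a stability condition. These four papers take $p$ proportional to $n$. We know of no exact result for global $\ell_q$ minimizers under a general correlation matrix.

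In this paper we obtain such a result when $p/n\to\infty$ and $\log p=o(n)$, with $\lambda_1,\lambda_2$ fixed. The rows of $X$ are independent $N(0,\Sigma)$ vectors. The correlation matrix $\Sigma$ has bounded spectrum, and it may be singular if $\lambda_2>0$. It need not have any sparse, banded or block structure. Write $\|v\|_\Sigma^2:=v^\top\Sigma v$. For every signal with bounded $\|\beta^*\|_\Sigma$ and every noise law of finite variance, Theorem \ref{main} shows that
\begin{equation}\label{informal}
\min_\beta F_n(\beta)=\min_{b\in\R^p}\Big\{G_n(b):=\V\big(\|b-\beta^*\|_\Sigma^2\big)+P(b)\Big\}+o_P(1).
\end{equation}
Here $\V$ is the value function of a scalar control problem. It is determined by the loss, the penalty and the noise law, and \emph{it is the same for every $\Sigma$ and $\beta^*$}. The theorem also splits each global minimizer into two parts. One nearly minimizes $G_n$. The other overfits the residual, and adds the duration of a nearly optimal control to the prediction error. For $r=2$ and for interpolation, Theorem \ref{explicit} gives both $\V$ and this extra error explicitly.

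We answer the second question in a noiseless model with groups of $g$ predictors, correlation $\gamma\in(0,1]$ within a group, and equal coefficients on $k$ groups. The convex elastic net is consistent up to $k/M=\gamma+(1-\gamma)/g$. The best tuned generalized elastic net goes strictly further, but as $g\to\infty$ with $q$ and $\gamma$ fixed, it reaches only
$$
k/M=\gamma+\frac{\log g}{g}+O(1/g).
$$
Without the ridge term the threshold tends to zero (Theorem \ref{group}).

The main new step is a decomposition of sparse vectors that holds for every $\Sigma$ of bounded spectrum (Lemma \ref{structure}). It separates a core, which has few possible values, from small clusters that are nearly uncorrelated in aggregate. A concavity argument then shows that clusters fit noise no better than single predictors do. Several ideas come from elsewhere. The decomposition uses small samples to locate containers, in the spirit of Kleitman and Winston \cite{kw}. Nested entropy constraints are familiar from generalized random energy models \cite{bk}. Greedy selection from fresh blocks of columns is used for sparse regression codes \cite{vst}. Montanari and Zhou \cite{mz} use stochastic control to describe the projections of an isotropic Gaussian cloud that message passing can find when $p\asymp n$. Our control problem is different, and it describes the true optimum.

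Section \ref{theory} defines the control problem and proves the lower bound in \eqref{informal}. Section \ref{greedy} gives a matching construction and the main theorem. Section \ref{examples} contains the explicit formulas and the comparison on grouped predictors. Section \ref{concl} concludes.

\section{Some theoretical properties}\label{theory}

\subsection{Preliminary results}\label{prelim}

Fix $q\in(0,1)$, $\lambda_1>0$, $\lambda_2\ge0$ and $\Lambda\ge1$. Limits are taken as $n\to\infty$, and $p,\Sigma,\beta^*$ depend on $n$. We assume the following.
\begin{itemize}[leftmargin=12mm]
\item[(A1)] $L:=\log(p/n)\to\infty$ and $M=n/(2L)\to\infty$.
\item[(A2)] The rows of $X$ are i.i.d.\ $N(0,\Sigma)$, with $\Sigma_{jj}=1$ and operator norm $\|\Sigma\|\le\Lambda$.
\item[(A3)] $\beta^*$ is deterministic and $\|\beta^*\|_\Sigma\le\Lambda$. The $\varepsilon_i$ are i.i.d.\ with a fixed law $\pi$, independent of $X$, and $\sigma^2:=\E\varepsilon_i^2\in[0,\infty)$.
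\item[(A4)] Either $\lambda_2>0$ or $\Sigma\succeq\Lambda^{-1}I$.
\end{itemize}
For $w\in\R^n$ put $|w|_r:=n^{-1/r}\|w\|_r$. We write $F_n(\beta)=\ell_n(y-X\beta)+P(\beta)$ and allow two kinds of loss. The first is $\ell_n(w)=|w|_r$ with a fixed $r\in[1,\infty]$, and then we set $\ell(W):=\|W\|_{L^r}$ for a random variable $W$. The second is \emph{interpolation}, where $\ell_n$ and $\ell$ vanish at zero and are infinite elsewhere. A \emph{restriction} of a vector is obtained by setting some entries to zero. Constants $C$ depend only on the fixed quantities. In almost sure statements, the errors for all $n$ come from one i.i.d.\ sequence.

With $\phi(\zeta):=\lambda_1|\zeta|^q+\lambda_2\zeta^2$, the penalty is $P(\beta)=M^{-1}\sum_j\phi(\sqrt M\beta_j)$. Thus $M$ coefficients at the detection scale $M^{-1/2}$ have a penalty of order one. In this sense the scale of the tuning parameters is critical. Define $\Psi(0):=0$ and
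\begin{equation}\label{psi}
\Psi(a):=a\min_{0<\zeta\le1/a}\frac{\phi(\zeta)}{\zeta}
=\begin{cases}\mu a,&0<a\le1/\zeta_0,\\ \lambda_1a^{2-q}+\lambda_2,&a\ge1/\zeta_0,\end{cases}
\end{equation}
where $\zeta_0:=((1-q)\lambda_1/\lambda_2)^{1/(2-q)}$ minimizes $\phi(\zeta)/\zeta$ and $\mu:=\phi(\zeta_0)/\zeta_0$. If $\lambda_2=0$, we set $\zeta_0=\infty$ and $\mu=0$. The two pieces join with equal slopes. Hence $\Psi$ is increasing and convex, $\psi(\xi):=\Psi(\sqrt\xi)$ is concave, and
$$
\lambda_1a^{2-q}\le\Psi(a)\le\Psi_+(a):=\lambda_1a^{2-q}+\lambda_2 .
$$

\begin{definition}
A \emph{control started at} $s\ge0$ consists of a filtered probability space with a standard Brownian motion $B$, an $\mathcal F_0$-measurable variable $\varepsilon_0$ of law $\pi$, a deterministic time $T\ge s$, and a progressively measurable process $v$ with finite cost
$$
\J:=\int_s^T\Psi(\|v_t\|_{L^2})\,dt .
$$
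Its terminal value is $W:=\varepsilon_0+B_T+\int_s^Tv_t\,dt$. We define $\V(s):=\inf\{\ell(W)+\J\}$, with the infimum over all such controls.
\end{definition}

Here $W$ plays the role of a typical residual, and time measures prediction error.

\begin{lemma}\label{bridge}
\begin{enumerate}[label=(\roman*)]
\item Suppose that the terminal value $W$ of a control is coupled with $W'$, and let $d:=\|W-W'\|_{L^2}<\infty$. The control can be prolonged by time $d^2$ so as to end at $W'$, at an extra cost of at most $2\lambda_1d^q/q+\lambda_2d^2$.
\item $\V$ is finite and continuous.
\item A bound on $\ell(W)+\J$ implies bounds on $T$ and $\int_s^T\|v_t\|_{L^2}dt$. In particular $\V(s)\to\infty$ as $s\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Reveal $W'$ at time $T$, and then run a Brownian bridge $D$ from $W-W'$ to $0$ in time $d^2$. Its drift is $-D_t/(d^2-t)$, and $\E D_t^2=d^2-t$. The cost is at most $\int_0^{d^2}\Psi_+(t^{-1/2})dt$, which is the stated bound.

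(ii) Finiteness follows from (i) with $W'=0$. To move the starting time from $s$ to $s'$, rescale the Brownian path before time $s$ (or insert an independent path if $s=0$), and shift the rest. This changes $W$ by $|\sqrt s-\sqrt{s'}|$ in $L^2$, and (i) corrects the change.

(iii) By H\"older's inequality, $\int_s^T\|v_t\|_{L^2}dt\le T^{(1-q)/(2-q)}(\J/\lambda_1)^{1/(2-q)}$. Also,
$\ell(W)\ge\|W\|_{L^1}\ge\sqrt{2T/\pi}-\sigma-\int_s^T\|v_t\|_{L^2}dt$, where $\pi$ in this inequality is the usual constant. Since $(1-q)/(2-q)<1/2$, the claim follows.
\end{proof}

We use three published results.
\begin{itemize}[leftmargin=12mm]
\item[(F)] \emph{F\"ollmer's drift} \cite{fol,leo}. Let $Q$ be the law of Brownian motion on $[0,T]$ with initial law $\pi$. Let $Q'$ have the same initial law and finite relative entropy $\KL(Q'|Q)$. Under $Q'$ the path is $\varepsilon_0+B_t+\int_0^tv_u\,du$, with $B$ a Brownian motion and $v$ progressive. For every $t$, $\int_0^t\E v_u^2\,du$ is twice the relative entropy of the laws restricted to $[0,t]$.
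\item[(G)] \emph{Gordon's inequality} \cite{gor}. Let $Z$ be an $n\times d$ standard Gaussian matrix, $\mathcal U\subset S^{d-1}$ a compact set, and $\mathbf g\sim N(0,I_d)$. Then $\E\min_{\|w\|_2=1}\max_{u\in\mathcal U}\langle Zu,w\rangle\ge\E\max_{u\in\mathcal U}\langle\mathbf g,u\rangle-\sqrt n$.
\item[(P)] \emph{Paving} \cite{mss}. Let $E$ be a symmetric matrix with zero diagonal, and let $\delta\in(0,1)$. Its indices can be partitioned into at most $C\delta^{-4}$ sets $A$ with $\|E_{AA}\|\le\delta\|E\|$, where $C$ is absolute.
\end{itemize}
We also note that, uniformly for $m=O(M)$,
\begin{equation}\label{count}
\log\sum_{i\le m}\binom pi\le mL+O(M\log L)=\frac n2\Big(\frac mM+o(1)\Big).
\end{equation}

\begin{lemma}\label{gauss}
Assume (A1)--(A3). The following hold almost surely for all large $n$.
\begin{enumerate}[label=(\roman*)]
\item Let $Y$ be a matrix with at most $p$ columns and $n$ i.i.d.\ centered Gaussian rows, whose covariance has norm at most $\alpha^2$. Then $|Yv|_2\le C\alpha(\|v\|_2+\|v\|_1/\sqrt M)$ for all $v$.
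\item If (A4) holds, then for each fixed $C_0$ there is $C$ such that $F_n(\beta)\le C_0$ implies $\|\beta\|_2\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A submatrix with $\lceil M\rceil$ columns has norm at most $4\alpha\sqrt n$, except with probability $e^{-2n}$. By \eqref{count} there are at most $e^n$ such submatrices. Sort the entries of $v$ by decreasing modulus and split them into blocks of $\lceil M\rceil$. The Euclidean norms of the blocks sum to at most $\|v\|_2+\|v\|_1/\sqrt M$.

(ii) This is immediate if $\lambda_2>0$. Otherwise let $\beta'$ consist of the entries of $\beta$ with modulus above $M^{-1/2}$. There are at most $CM$ of them, and $\|\beta-\beta'\|_2+\|\beta-\beta'\|_1/\sqrt M\le C$. Since $|y|_2\le C$ and $|y-X\beta|_1\le C_0$, part (i) gives $|X\beta'|_1\le C$. For a fixed unit vector $u$, the entries of $Xu$ have variance at least $1/\Lambda$, so a volume bound gives $\Pr(|Xu|_1\le2\delta)\le(C\delta)^n$. For large $n$, the $CM$-sparse unit vectors have a $(\delta/C)$-net, built on each support, of total size $e^{Cn}$ with $C$ independent of $\delta$. For small $\delta$, a union bound and (i) give $|Xu|_1\ge\delta$ for all such $u$. Thus $\|\beta'\|_2\le C/\delta$.
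\end{proof}

\subsection{Decomposition of sparse vectors under correlation}

We first show that the penalty of any group of coefficients is bounded below in terms of its variance alone.

\begin{lemma}\label{cluster}
If $d:=\|u\|_\Sigma>0$, then $\sum_j\phi(u_j)\ge d^2\Psi(1/d)$.
\end{lemma}

\begin{proof}
Since $\Sigma_{jj}=1$, we have $\|u\|_1\ge d$. Hence the numbers $\zeta_j:=\min\{|u_j|,d\}$ sum to at least $d$. By \eqref{psi}, $\phi(u_j)\ge\phi(\zeta_j)\ge\zeta_j\,d\,\Psi(1/d)$. Now sum over $j$.
\end{proof}

Fix $\eta\in(0,1)$ and $C_1\ge1$, and put $N:=C_1\eta^{-q}M$. Let $\mathcal T$ be the set of $x\in L^{-1}\mathbb Z^p$ with $\|x\|_2^2\le C_1M$ and at most $N$ nonzero entries, each of modulus at least $\eta/2$.

Join two distinct indices $i,j$ by an edge if $|\Sigma_{ij}|>L^{-2}$. Since $\sum_j\Sigma_{ij}^2\le\Lambda$, this graph has degree at most $\Lambda L^4$. A \emph{cluster} of $x$ is its restriction to a connected component of $\supp x$. A cluster $u$ is \emph{heavy} if $\|u\|_2>1/\eta$, and \emph{light} otherwise. There are at most $C_1\eta^2M$ heavy clusters. A light cluster satisfies $\|u\|_1\le2\eta^{-3}$ and $\|u\|_\Sigma\le\sqrt\Lambda/\eta$.

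Put $d_j:=\sqrt\Lambda\,\eta^{-1}(1+\eta)^{1-j}$, and let $K$ be the first index with $d_K\le\eta^2$. A light cluster has \emph{level} $j<K$ if $d_{j+1}<\|u\|_\Sigma\le d_j$, and level $K$ if $\|u\|_\Sigma\le d_K$.

Different clusters are only weakly correlated, but many weak correlations can add up. The next lemma says that the clusters on which this happens can be specified at a negligible cost in entropy.

\begin{lemma}\label{structure}
Assume (A1)--(A3). For every $x\in\mathcal T$ one can choose a core $x^0$, which is a sum of clusters of $x$ including all heavy ones, with the following properties. Let $x^j$ be the sum of the remaining clusters of level $j$.
\begin{enumerate}[label=(\roman*)]
\item Uniformly in $x$, for $j\ge1$ and $0\le i\ne j$,
$$
\langle x^i,x^j\rangle_\Sigma=o(M),\qquad
\langle\beta^*,x^j\rangle_\Sigma=o(\sqrt M),\qquad
\|x^j\|_\Sigma^2=\sum_{u\text{ cluster of }x^j}\|u\|_\Sigma^2+o(M).
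$$
\item Uniformly in $0\le j\le K$ and $m\le N$, the number of tuples $(x^0,\dots,x^j)$ in which $x^1,\dots,x^j$ have $m$ clusters in total is at most
$\exp\{\frac n2(C_1\eta^2+m/M+o(1))\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof the $O(\cdot)$ terms and the positive constants $c_1,c_2$ may depend on $\eta$ and $C_1$. Let $H$ be obtained from $\Sigma$ by setting the diagonal entries and the entries on edges to zero. Then $|H_{ij}|\le L^{-2}$ and $\|H\|=O(L^4)$. Put $\delta:=L^{-1/4}$.

\emph{Construction.} Initially the core consists of the heavy clusters and the clusters that meet
$$
S_*:=\{l:|(\Sigma\beta^*)_l|>1/(L\sqrt M)\},\qquad |S_*|\le\Lambda^3L^2M .
$$
The core will only grow. Since $\|x\|_1=O(M)$, the second estimate in (i) holds throughout.

Suppose that, for the current core, $|\langle x^j,Hx^i\rangle|>\delta M$ for some $j\ge1$ and $i\ge0$. On $\supp x^j$, the vector $Hx^i$ equals $\Sigma x^i$ if $i\ne j$. If $i=j$, it differs from $\Sigma x^i$ there by at most $2\eta^{-3}$ in each entry. So its Euclidean norm on $\supp x^j$ is $O(\sqrt M)$. The entries of $x^j$ are at most $1/\eta$ in modulus, and there are $O(M)$ of them. By the Cauchy--Schwarz inequality, the set
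$$
I:=\{l\in\supp x^j:|(Hx^i)_l|\ge2c_1\delta\}
$$
has at least $c_2\delta^2M$ elements, for suitable $c_1,c_2$.

We seek a \emph{probe} $w$ whose container $S(w):=\{l:|(Hw)_l|\ge c_1\delta\}$ holds a fixed fraction of $I$. If $i=0$, take $w=x^0$. If $i\ge1$, keep each entry of $x^i$ independently with probability $1/L$, and multiply the result by $L$. For $l\in I$, the variable $(Hw)_l$ then has mean of modulus at least $2c_1\delta$. It is a sum of independent terms bounded by $1/(\eta L)\le c_1\delta$. Its fourth moment is therefore at most an absolute constant times the square of its second moment. The Paley--Zygmund inequality gives $\Pr(l\in S(w))\ge c_0$ with an absolute $c_0>0$. Thus $|I\cap S(w)|\ge c_0|I|/2$ with probability at least $c_0/2$. By Markov's inequality, some outcome has this property and also $|\supp w|\le4N/(c_0L)$. Fix such an outcome.

Move all clusters meeting $S(w)$ into the core, and repeat. Each round adds at least $c_0c_2\delta^2M/2$ indices, so there are $O(\sqrt L)$ rounds. At the end, $|\langle x^j,Hx^i\rangle|\le\delta M$ for all $j\ge1$ and $i\ge0$. For $i\ne j$ this is the first estimate in (i). The third follows from
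$$
\|x^j\|_\Sigma^2-\sum_u\|u\|_\Sigma^2=\langle x^j,Hx^j\rangle-\sum_u\langle u,Hu\rangle
\quad\text{and}\quad |\langle u,Hu\rangle|\le L^{-2}\|u\|_1^2 .
$$

\emph{Counting.} Suppose that we are given a subset of the support of a vector in $\mathcal T$ which meets each of its clusters. Call its elements roots. Then there are only $e^{O(M\log L)}$ possibilities for the vector. Indeed, exploring the support from the roots requires $O(L^4N)$ membership queries, of which at most $N$ are answered positively. A volume bound gives $e^{O(M\log L)}$ choices for the lattice values.

By \eqref{count}, roots for the heavy clusters can be chosen in at most $\exp\{\frac n2(C_1\eta^2+o(1))\}$ ways. In each round the probe is either the current core or, by \eqref{count}, one of $e^{O(M\log L)}$ sampled vectors. The set $S_*$ and every container have at most $L^{O(1)}M$ elements, because $|S(w)|\le\|H\|^2\|w\|_2^2/(c_1\delta)^2$. So the intersection of each with $\supp x$ has $e^{O(M\log L)}$ possible values. These intersections supply the other roots of the core. All rounds together contribute a factor $e^{O(M\sqrt L\log L)}=e^{o(n)}$.

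Finally, $x^1+\dots+x^j$ is specified by $m$ roots and $e^{O(M\log L)}$ further choices, and it determines its own clusters and levels. Another use of \eqref{count} proves (ii).
\end{proof}

\subsection{Lower bound for the objective function}

We now turn every vector with a bounded objective value into a control.

\begin{theorem}\label{lower}
Assume (A1)--(A4), and fix $C_0,\delta>0$. With probability tending to one, for every $\beta$ with $F_n(\beta)\le C_0$ there are a restriction $b$ of $\beta$, a number $s\ge0$ and a control started at $s$ such that
\begin{equation}\label{three}
\big|\|b-\beta^*\|_\Sigma^2-s\big|\le\delta,\qquad
\big|\|\beta-\beta^*\|_\Sigma^2-T\big|\le\delta,\qquad
P(b)+\J+\ell(W)\le F_n(\beta)+\delta .
\end{equation}
\end{theorem}

\begin{proof}
Fix a small $\eta>0$. The constants $C$ below do not depend on $\eta$.

\emph{Step 1: Discretization.} Given $\beta$, delete the entries of $\sqrt M\beta$ of modulus at most $\eta$. Round the others toward zero to multiples of $1/L$, and call the result $x$. By Lemma \ref{gauss}(ii), $x\in\mathcal T$ for a constant $C_1$ independent of $\eta$. The bound $P(\beta)\le C_0$ and Lemma \ref{gauss}(i) give, for large $n$,
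\begin{equation}\label{round}
\|\beta-x/\sqrt M\|_2+|X(\beta-x/\sqrt M)|_2\le C\eta^{1-q}.
\end{equation}
Decompose $x$ as in Lemma \ref{structure}, and let $b$ be the restriction of $\beta$ to $\supp x^0$. Put $z^0:=\beta^*-x^0/\sqrt M$ and $z^j:=-x^j/\sqrt M$. Let $m_j$ be the number of clusters of $x^j$.

\emph{Step 2: Entropy constraints.} For a fixed tuple $(x^0,\dots,x^j)$, the rows of $(\varepsilon,Xz^0,\dots,Xz^j)$ are i.i.d. Denote their law by $Q_{n,j}$ and their empirical law by $\widehat Q_{n,j}$. For a bounded function $f$, Markov's inequality gives
$$
\Pr\Big(\int f\,d\widehat Q_{n,j}>\log\int e^f dQ_{n,j}+a\Big)\le e^{-na}.
$$
Take a union bound using Lemma \ref{structure}(ii), with an additional slack $n^{-1/2}$ in $a$. By the Borel--Cantelli lemma, almost surely and uniformly over all tuples,
\begin{equation}\label{dv}
\int f\,d\widehat Q_{n,j}-\log\int e^fdQ_{n,j}\le\frac12\Big(C_1\eta^2+\frac{m_1+\dots+m_j}{M}\Big)+o(1).
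\end{equation}
We work on the event where this holds for all $j$ and all $f$ in a countable uniformly dense set of compactly supported continuous functions. We also require the conclusions of Lemma \ref{gauss}, the boundedness of $|\varepsilon|_2$ and $|X\beta^*|_2$, and the convergence of the empirical law of $\varepsilon$ to $\pi$.

Suppose that for infinitely many $n$ some $\beta$ violates the assertion. Pass to a subsequence along which $\|z^j\|_\Sigma^2\to\tau_j$ and $m_j/M\to e_j$, and along which $P(\beta-b)$ and $\ell_n(y-X\beta)$ converge. By tightness, we may also assume that the empirical law of the rows of $(\varepsilon,Xz^0,\dots,Xz^K,y-X\beta)$ converges weakly to the law of some $(\varepsilon_0,Y_0,\dots,Y_K,W')$. Lower semicontinuity and \eqref{round} give
\begin{equation}\label{limitres}
\ell(W')\le\lim\ell_n(y-X\beta),\qquad
\Big\|W'-\varepsilon_0-\sum_{j=0}^KY_j\Big\|_{L^2}\le C\eta^{1-q}.
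\end{equation}
By Lemma \ref{structure}(i), $Q_{n,j}$ converges to $Q_j:=\pi\otimes N(0,\tau_0)\otimes\dots\otimes N(0,\tau_j)$. Put $e_0:=C_1\eta^2$. The variational formula for relative entropy turns \eqref{dv} into
$$
2\KL\big(\operatorname{Law}(\varepsilon_0,Y_0,\dots,Y_j)\,\big|\,Q_j\big)\le e_0+\dots+e_j,\qquad 0\le j\le K.
$$

\emph{Step 3: The drift.} Put $T_j:=\tau_0+\dots+\tau_j$ and $s:=T_0$. By Lemma \ref{structure}(i),
\begin{equation}\label{times}
s=\lim\|b-\beta^*\|_\Sigma^2,\qquad T_K=\lim\|x/\sqrt M-\beta^*\|_\Sigma^2\le C.
\end{equation}
Take Brownian motion with initial law $\pi$. Reweight its law by the density of $\operatorname{Law}(\varepsilon_0,Y_0,\dots,Y_K)$ with respect to $Q_K$, evaluated at the initial point and the increments between the times $0,T_0,\dots,T_K$. The restriction to $[0,T_j]$ is then reweighted by the corresponding marginal density. By (F), there is a drift $v$ whose norms $a_t:=\|v_t\|_{L^2}$ satisfy
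\begin{equation}\label{energy}
\int_0^{T_j}a_t^2\,dt\le e_0+\dots+e_j,\qquad 0\le j\le K .
\end{equation}

\emph{Step 4: The cost.} For $1\le j<K$ put $\xi_j:=d_{j+1}^{-2}$. A cluster of level $j$ has variance at least $1/\xi_j$, so $e_j\le\tau_j\xi_j$. Hence
$$
R_j:=\int_s^{T_j}a_t^2\,dt-\sum_{i=1}^j\tau_i\xi_i\le e_0,\qquad R_0=0 .
$$
By concavity, $\Psi(a_t)\le\psi(\xi_j)+\psi'(\xi_j)(a_t^2-\xi_j)$. The slopes $\psi'(\xi_j)$ are nonnegative and decrease with $j$. Summation by parts therefore gives
$$
\int_s^{T_{K-1}}\Psi(a_t)dt\le\sum_{j=1}^{K-1}\Big(\tau_j\psi(\xi_j)+\psi'(\xi_j)(R_j-R_{j-1})\Big)
\le\sum_{j=1}^{K-1}\tau_j\psi(\xi_j)+e_0\psi'(\xi_1).
$$
Since $\eta^2/\Lambda\le\xi_1\le4\eta^2$, the last term is at most $C\psi(\xi_1)\le C\Psi(2\eta)$. For a cluster $u$ of level $j<K$, Lemma \ref{cluster} and concavity give $\sum_l\phi(u_l)\ge(1+\eta)^{-2}\|u\|_\Sigma^2\psi(\xi_j)$. Thus the remaining sum is at most $(1+\eta)^2\lim P(\beta-b)$.

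For the last level, put $E:=e_0+\dots+e_K\le C\eta^{-q}$. We have $\tau_K\le\eta^4E$, so H\"older's inequality and \eqref{energy} give
$$
\int_{T_{K-1}}^{T_K}\Psi(a_t)dt\le\lambda_1\tau_K^{q/2}E^{1-q/2}+\lambda_2\tau_K\le E\phi(\eta^2)\le C\eta^q .
$$

\emph{Step 5: Conclusion.} Omit the drift before time $s$, and keep the same process $v$ afterwards. By \eqref{energy}, this changes the terminal value by at most $\sqrt{se_0}\le C\eta$ in $L^2$. By \eqref{limitres} and Lemma \ref{bridge}(i), we can prolong the control so that it ends at $W'$. The extra time and cost tend to zero with $\eta$. In view of \eqref{round} and \eqref{times}, this control satisfies \eqref{three} for all large $n$ in the subsequence, provided that $\eta$ was chosen small enough in terms of $\delta$ and $C_0$. This is a contradiction.
\end{proof}

\section{Greedy algorithm and exact asymptotics}\label{greedy}

This section shows that every control can be imitated by single, nearly uncorrelated predictors. The algorithm uses $\beta^*$, $\Sigma$ and $\varepsilon$, so it serves only as a proof of existence.

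\subsection{Greedy algorithm for \eqref{model}}

Let $b$ be deterministic, put $h:=\beta^*-b$, and suppose that $P(b)$ and $\|h\|_\Sigma$ are bounded. Apply (P) to $\Sigma-I$ with $\delta=1/L$, and split the largest part into $\lceil L\rceil$ nearly equal pieces. For large $n$, one piece $A$ satisfies
\begin{equation}\label{pave}
|A|\ge p/L^6,\qquad \|\Sigma_{AA}-I\|+\|(\Sigma h)_A\|_2^2+\lambda_2\|b_A\|_2^2\le C/L .
\end{equation}
The matrix $Z:=X_A\Sigma_{AA}^{-1/2}$ is standard Gaussian. By Lemma \ref{gauss}(i),
\begin{equation}\label{white}
|(X_A-Z)v|_2\le (C/L)\big(\|v\|_2+\|v\|_1/\sqrt M\big)\quad\text{for all }v.
\end{equation}
We also use the following consequence of the Gaussian tail estimate. Among $pL^{-O(1)}$ independent standard normal variables, the average of the largest $m\asymp M$ is $(1+o_P(1))\sqrt{2L}$.

The next lemma corrects small residuals exactly. It is a form of the quotient property; see \cite{sy} for independent predictors.

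\begin{lemma}\label{clean}
Assume (A1)--(A3). With probability tending to one, every $w\in\R^n$ can be written as $Xz$ with
$$
\|z\|_2+\|z\|_1/\sqrt M\le C|w|_2,\qquad M^{q/2-1}\|z\|_q^q\le C|w|_2^q .
$$
\end{lemma}

\begin{proof}
Take $A$ as above with $b=0$. Let $\mathcal U$ consist of the unit vectors on $A$ with at most $\lceil9M\rceil$ nonzero entries. Then $\E\max_{u\in\mathcal U}\langle\mathbf g,u\rangle\ge(3-o(1))\sqrt n$. By (G) and Gaussian concentration, with probability tending to one every $w$ admits $u\in\mathcal U$ with $\langle Zu,w\rangle/n\ge|w|_2$. By \eqref{white} and Lemma \ref{gauss}(i), we get $\langle Xu,w\rangle/n\ge|w|_2/2$ and $|Xu|_2\le C$. Subtracting $|w|_2Xu/(2C^2)$ from $w$ multiplies $|w|_2^2$ by at most $1-1/(4C^2)$. Repeating this step writes $z$ as a series of $O(M)$-sparse vectors with geometrically decreasing Euclidean norms. The bounds follow from H\"older's inequality and the subadditivity of $\|\cdot\|_q^q$.
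\end{proof}

Suppose now that $\|h\|_\Sigma^2\to s$. Let $\Xi=(\varepsilon_0,\Delta_0,\dots,\Delta_J)$ have independent entries, with $\varepsilon_0\sim\pi$, $\Delta_0\sim N(0,s)$, and $\Delta_j\sim N(0,\tau_j)$ for given $\tau_1,\dots,\tau_J>0$. A \emph{plan} consists of these variances, functions $f_j(\varepsilon_0,\Delta_0,\dots,\Delta_{j-1})$ with $0<\|f_j\|_{L^2}<\infty$, and a target $R(\Xi)\in L^2$.

By \eqref{pave}, the conditional expectation of $Xh$ given $Z$ has entries of variance $o(1)$. So there is a vector $\boldsymbol\Delta_0\sim N(0,sI_n)$, independent of $(Z,\varepsilon)$, with $|Xh-\boldsymbol\Delta_0|_2=o_P(1)$.

\begin{framed}
\noindent{\bf Algorithm 1: Greedy realization of a plan}
\vskip1mm\hrule\vskip1mm
\begin{itemize}[leftmargin=16mm]
\item[Step 0.] Split $A$ into $J$ nearly equal pools. For $j=1,\dots,J$, perform Steps 1--3.
\item[Step 1.] Apply $f_j$ to each row of $(\varepsilon,\boldsymbol\Delta_0,\dots,\boldsymbol\Delta_{j-1})$ to obtain $\mathbf f_j\in\R^n$. Put $\mathbf e_j:=\mathbf f_j/\|\mathbf f_j\|_2$, or any unit vector if $\mathbf f_j=0$.
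\item[Step 2.] In pool $j$, select the $m_j:=\lceil M\|f_j\|_{L^2}^2/\tau_j\rceil$ columns $Z_l$ with the largest $\langle Z_l,\mathbf e_j\rangle$. Let $z_j$ equal $\sqrt{\tau_j/m_j}$ on these indices and zero elsewhere.
\item[Step 3.] Let $\boldsymbol\Delta_j$ be the projection of $Zz_j$ onto $\mathbf e_j^\perp$, plus an independent $N(0,\tau_j)$ multiple of $\mathbf e_j$.
\item[Step 4.] Apply $R$ to each row to obtain $\mathbf R\in\R^n$. Starting from $b-\sum_jz_j$, add a correction from Lemma \ref{clean} so that the residual equals $\mathbf R$.
\end{itemize}
\end{framed}

\begin{theorem}\label{upper}
Assume (A1)--(A3). If $b$ is deterministic, $P(b)$ is bounded and $\|b-\beta^*\|_\Sigma^2\to s$, then
$\min F_n\le P(b)+\V(s)+o_P(1)$.
\end{theorem}

\begin{proof}
Fix $\delta\in(0,1)$ and a control started at $s$ with $\ell(W)<\infty$. We first construct a plan such that
\begin{equation}\label{plan}
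\ell(R)\le\ell(W),\quad
\Big\|\varepsilon_0+\sum_{j\ge0}\Delta_j+\sum_{j\ge1}f_j-R\Big\|_{L^2}<\delta,\quad
\sum_{j\ge1}\tau_j\Psi_+\Big(\frac{\|f_j\|_{L^2}}{\tau_j}\Big)<\J+\delta .
\end{equation}
Adapted step processes are dense among the progressive elements of $L^{2-q}([s,T];L^2)$. The cost is continuous on this space, since $\Psi'(a)\le C(1+a^{1-q})$, and the terminal value is continuous in $L^2$. We may therefore replace $v$ by a step process, changing each by less than $\delta$. Let it take the value $v_j$ on an interval of length $\bar\tau_j$, with $a_j:=\|v_j\|_{L^2}>0$.

Put $\tau_j:=\bar\tau_j\min\{1,a_j\zeta_0\}$ and $\Delta_0:=B_s$. Using extra randomness, split the $j$-th Brownian increment into two independent centered Gaussian parts. Let $\Delta_j$ be the part of variance $\tau_j$. Define $f_j:=\bar\tau_j\E[v_j\mid\Xi]$ and $R:=\E[W\mid\Xi]$. By adaptedness, $f_j$ does not depend on $\Delta_j,\dots,\Delta_J$. Jensen's inequality gives the first two bounds in \eqref{plan}. The third holds because $\|f_j\|_{L^2}\le\bar\tau_ja_j$ and, by \eqref{psi},
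$\tau_j\Psi_+(\bar\tau_ja_j/\tau_j)=\bar\tau_j\Psi(a_j)$.
If some $f_j$ vanishes, replace it by a sufficiently small nonzero constant.

Now run Algorithm 1. Pool $j$ is independent of all earlier stages, and the selection uses only the components along $\mathbf e_j$. Hence, given the past, $\boldsymbol\Delta_j\sim N(0,\tau_jI_n)$. It follows that the rows of $(\varepsilon,\boldsymbol\Delta_0,\dots,\boldsymbol\Delta_J)$ are i.i.d.\ copies of $\Xi$. Moreover,
$$
\langle Zz_j,\mathbf e_j\rangle=(1+o_P(1))\sqrt{2L\tau_jm_j}=(1+o_P(1))\|\mathbf f_j\|_2 .
$$
With \eqref{white}, this gives $|Xz_j-\mathbf f_j-\boldsymbol\Delta_j|_2=o_P(1)$. By \eqref{plan} and the law of large numbers, the residual of $b-\sum_jz_j$ is within $\delta+o_P(1)$ of $\mathbf R$ in the norm $|\cdot|_2$. Also, $\ell_n(\mathbf R)\le\ell(R)+o_P(1)$. For $r=\infty$ and for interpolation, this last inequality holds almost surely without the error term.

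Direct calculation gives $P(z_j)\to\tau_j\Psi_+(\|f_j\|_{L^2}/\tau_j)$. The $z_j$ have disjoint supports, the $\ell_q$ term is subadditive, and the ridge cross terms with $b$ vanish asymptotically by \eqref{pave}. The correction in Step 4 adds at most $C\delta^q+o_P(1)$, where $C$ may depend on $T$ but not on $\delta$. Thus the output has objective value at most $P(b)+\ell(W)+\J+C\delta^q+o_P(1)$. Let $\delta\to0$, and then take the infimum over controls.
\end{proof}

\subsection{Optimal value and prediction error of \eqref{model}}

The two bounds together give the main result. Recall the deterministic objective $G_n$ from \eqref{informal}.

\begin{theorem}\label{main}
Assume (A1)--(A4), with any $r\in[1,\infty]$ or with interpolation. Then
$$
\min_\beta F_n(\beta)-\min_bG_n(b)\longrightarrow0\quad\text{in probability}.
$$
Moreover, for each $\delta>0$ the following holds with probability tending to one. For every global minimizer $\hat\beta$ of $F_n$, there are a restriction $b$ of $\hat\beta$, a number $s\ge0$ and a control started at $s$ such that
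\begin{align*}
G_n(b)&\le\min G_n+\delta,& \big|\|b-\beta^*\|_\Sigma^2-s\big|&\le\delta,\\
\ell(W)+\J&\le\V(s)+\delta,& \big|\|\hat\beta-\beta^*\|_\Sigma^2-T\big|&\le\delta .
\end{align*}
\end{theorem}

\begin{proof}
By Lemma \ref{bridge}, $G_n$ has a minimizer $b_n$ and $G_n(b_n)\le G_n(0)\le C$. Hence $P(b_n)$ and $\|b_n-\beta^*\|_\Sigma$ are bounded. Theorem \ref{upper}, applied along subsequences, gives $\min F_n\le\min G_n+o_P(1)$. In particular, Theorem \ref{lower} applies to $\hat\beta$, with any tolerance $\delta'$. The resulting $s$ is bounded by Lemma \ref{bridge}(iii), and $\V$ is uniformly continuous on bounded intervals. So, with $\omega(\delta')\to0$ as $\delta'\to0$,
$$
G_n(b)-\omega(\delta')\le P(b)+\V(s)\le P(b)+\ell(W)+\J\le\min F_n+\delta'\le\min G_n+\delta'+o_P(1).
$$
Since $G_n(b)\ge\min G_n$, all the assertions follow by taking $\delta'$ small.
\end{proof}

\section{Explicit formulas and comparisons}\label{examples}

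\subsection{Square-root loss and interpolation}

For $\rho>0$ define
\begin{equation}\label{chi}
\chi(\rho):=\min_{a>1/(2\rho)}\frac{\Psi(a)}{a-1/(2\rho)}
=\min_{0<\zeta<2\rho}\frac{\phi(\zeta)/\zeta}{1-\zeta/(2\rho)} .
\end{equation}
This is the slope of a tangent to $\Psi$ through the point $(1/(2\rho),0)$. It exceeds $\mu$, so the tangent touches the strictly convex part of $\Psi$ at a unique point $a(\rho)$. The function $\chi$ is continuous and strictly decreasing, and $\chi(\rho)=O(\rho^{q-1})$ near zero.

For $r=2$, put $m:=\min\{1,\chi\}$ and $\rho_*:=\inf\{\rho:\chi(\rho)\le1\}$, with $\inf\emptyset=\infty$. For interpolation, put $m:=\chi$ and $\rho_*:=0$. In both cases let
$$
U(\rho):=\int_0^\rho m(u)\,du,\qquad
\Theta(\rho):=\int_0^\rho\frac{\mathbf 1\{u>\rho_*\}}{a(u)-1/(2u)}\,du .
$$

\begin{theorem}\label{explicit}
For $r=2$ or for interpolation, $\V(s)=U(\sqrt{\sigma^2+s})$. Assume also (A1)--(A4), and suppose that $G_n(b_n)-\min G_n\to0$ implies $\|b_n-\beta^*\|_\Sigma^2\to s_*$. Then, uniformly over the global minimizers of $F_n$,
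$$
\|\hat\beta-\beta^*\|_\Sigma^2\longrightarrow s_*+\Theta\big(\sqrt{\sigma^2+s_*}\big)\quad\text{in probability}.
$$
\end{theorem}

\begin{proof}
Let $W_t$ be the controlled process and $\rho_t:=\|W_t\|_{L^2}$, so that $\rho_s=\sqrt{\sigma^2+s}$. It\^o's formula gives $(\rho_t^2)'=1+2\E[W_tv_t]$ for almost every $t$. In particular, the set of times with $\rho_t=0$ has measure zero. Elsewhere,
\begin{equation}\label{ito}
-\rho_t'\le\|v_t\|_{L^2}-1/(2\rho_t).
\end{equation}
If $\rho_s\le\rho_*$, stop at once. Otherwise solve $\rho_t'=1/(2\rho_t)-a(\rho_t)$, use $v_t=-a(\rho_t)W_t/\rho_t$, and stop when $\rho_t=\rho_*$. This gives equality in \eqref{ito}. The duration is $\Theta(\rho_s)$, which is finite because its integrand is at most $\chi(u)/\Psi(1/(2u))$. We obtain $\ell(W)+\J=U(\rho_s)$.

For the converse, consider controls for which $\ell(W)+\J$ is bounded. Lemma \ref{bridge}(iii) gives $\rho_t\le C$. For $|\theta|<\min\{1/(4C),\Psi(1/(4C))\}$, define $\chi_\theta,m_\theta,U_\theta$ by using $\Psi+\theta$ in the first minimum in \eqref{chi}. We claim that
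$$
\Psi(a)+\theta\ge m_\theta(\rho)\big(a-1/(2\rho)\big),\qquad a\ge0,\quad 0<\rho\le C .
$$
If $m_\theta=\chi_\theta$, this is the supporting-line inequality. If $m_\theta=1<\chi_\theta$, it is clear for $a\ge1/(2\rho)$. For smaller $a$, it follows from the bound on $|\theta|$, by considering $a\le1/(4\rho)$ and $a>1/(4\rho)$ separately. Combine the claim with \eqref{ito}, and integrate over each interval on which $\rho_t>0$. Since $\ell(W)\ge U_\theta(\rho_T)$, we get
\begin{equation}\label{tilt}
\ell(W)+\J+\theta(T-s)\ge U_\theta(\rho_s).
\end{equation}
Taking $\theta=0$ proves the formula for $\V$.

The function $m_\theta(\rho)$ is concave in $\theta$. For $\rho\ne\rho_*$, uniqueness of $a(\rho)$ shows that its derivative at $\theta=0$ is the integrand of $\Theta$. By concavity, the difference quotients lie between two fixed integrable functions. Hence $U_\theta=U+\theta\Theta+o(\theta)$ uniformly on $[0,C]$. If $\ell(W)+\J\le\V(s)+\delta$, then \eqref{tilt} with both signs of $\theta$ gives
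$$
|T-s-\Theta(\rho_s)|\le\delta/|\theta|+o(1)\qquad(\theta\to0).
$$
Take $|\theta|=\sqrt\delta$ and apply Theorem \ref{main}.
\end{proof}

When $\lambda_2=0$, the second minimum in \eqref{chi} is attained at $\zeta=\nu\rho$, where $\nu:=2(1-q)/(2-q)$. Therefore
\begin{equation}\label{noridge}
\chi(\rho)=(2-q)\lambda_1(\nu\rho)^{q-1},\qquad \Theta(\rho)=(1-q)(\rho^2-\rho_*^2)_+ .
\end{equation}

\begin{corollary}\label{pivot}
Assume (A1)--(A4), with $r=2$, $\lambda_2=0$ and $|\supp\beta^*|=o(M)$. Then
$$
\|\hat\beta-\beta^*\|_\Sigma^2\longrightarrow(1-q)(\sigma^2-\rho_*^2)_+\quad\text{in probability},
\qquad \rho_*=\nu^{-1}\big((2-q)\lambda_1\big)^{1/(1-q)} .
$$
\end{corollary}

\begin{proof}
By (A3), (A4) and H\"older's inequality, $P(\beta^*)\to0$. Since $\V$ is strictly increasing, Theorem \ref{explicit} applies with $s_*=0$.
\end{proof}

With the $\ell_1$ penalty, the square-root loss allows a tuning parameter that does not depend on $\sigma$ \cite{bcw}. Corollary \ref{pivot} shows that this property is lost for $q<1$ on the critical scale. A fixed $\lambda_1$ is consistent exactly when $\sigma\le\rho_*$.

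\subsection{Performance comparison with the elastic net on grouped predictors}

Fix an integer $g\ge1$ and $\gamma\in(0,1]$. Let $\Sigma$ be block diagonal, with $g\times g$ blocks whose off-diagonal entries equal $\gamma$. Put $\gamma_g:=\gamma+(1-\gamma)/g$. Let $\beta^*$ equal $1/(g\sqrt M)$ on a union $S$ of $k$ groups, and zero elsewhere. Assume (A1) and (A2), and suppose that
$$
k/M=2k\log(p/n)/n\longrightarrow\kappa\in(0,\infty).
$$
There is no noise, and every method minimizes its penalty subject to $X\beta=y$. A method \emph{succeeds} if $\|\hat\beta-\beta^*\|_2\to0$ in probability, uniformly over its minimizers. It \emph{fails} if, with probability tending to one, all minimizers stay a fixed positive distance from $\beta^*$. Note that $\|\beta^*\|_2^2\to\kappa/g$.

Here $U(\rho)=\int_0^\rho\chi$ is concave, so $U(\rho)/\rho^2$ decreases strictly from $\infty$ to $0$. Let $\kappa(\lambda_1,\lambda_2)$ be the unique positive root of
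\begin{equation}\label{root}
\kappa\,g\,\phi(1/g)=U\big(\sqrt{\kappa\gamma_g}\big).
\end{equation}
It depends on the tuning parameters only through their ratio. Denote it by $\kappa_0$ when $\zeta_0=1/g$, that is, when $\lambda_2=(1-q)g^{2-q}\lambda_1$.

\begin{theorem}\label{group}
In this setting the following hold.
\begin{enumerate}[label=(\roman*)]
\item The generalized elastic net fails if $\kappa>\kappa(\lambda_1,\lambda_2)$.
\item With $\zeta_0=1/g$, it succeeds if $\kappa<\kappa_0$. Moreover, $\kappa_0>\gamma_g$.
\item The convex elastic net, with penalty $\|\beta\|_1/\sqrt M+\lambda\|\beta\|_2^2$, fails for every fixed $\lambda\ge0$ if $\kappa>\gamma_g$. It succeeds for some $\lambda>0$ if $\kappa<\gamma_g$.
\item As $g\to\infty$ with $q$ and $\gamma$ fixed, both $\kappa_0$ and $\sup_{\lambda_1,\lambda_2}\kappa(\lambda_1,\lambda_2)$ equal $\gamma+(\log g)/g+O(1/g)$, while $\kappa(\lambda_1,0)\to0$.
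\end{enumerate}
\end{theorem}

\begin{proof}
(i) The two sides of \eqref{root} are the limits of $P(\beta^*)$ and $G_n(0)$. Theorem \ref{upper} with $b=0$ gives $P(\hat\beta)\le P(\beta^*)-c$ for some $c>0$, with probability tending to one. Since $|S|=O(M)$, H\"older's inequality gives $P(\beta^*+h)\ge P(\beta^*)-C(\|h\|_2^q+\|h\|_2)$. So the method fails.

(ii) Normalize $\mu=1$. Then $P(b)\ge\|b\|_1/\sqrt M$, with equality at $\beta^*$, where the value is $k/M$. Within one group, $\|h\|_\Sigma^2\ge\gamma_g(\sum_jh_j)^2$. Hence, for all $h\in\R^p$,
\begin{equation}\label{compat}
M^{-1/2}\Big|\sum_{j\in S}h_j\Big|\le\sqrt{k/(M\gamma_g)}\;\|h_S\|_\Sigma .
\end{equation}
With $\rho=\|b-\beta^*\|_\Sigma$, it follows that
$$
P(\beta^*)-P(b)\le\min\big\{k/M,\ \rho\sqrt{k/(M\gamma_g)}\big\}.
$$
If $\kappa<\kappa_0$, then the concavity and monotonicity of $U$ bound the right side by $(1-c)U(\rho)$, for some $c>0$ and all large $n$. Thus $G_n(b)\ge G_n(\beta^*)+cU(\rho)$. Theorem \ref{explicit} gives $\|\hat\beta-\beta^*\|_\Sigma\to0$.

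Put $x=\sqrt M\hat\beta$. By \eqref{compat}, the average of $x_j$ over $S$ tends to $1/g$. Since $P(\hat\beta)\le k/M$,
$$
\sum_{j\in S}\big(\phi(x_j)-x_j\big)+\sum_{j\notin S}\phi(x_j)=o_P(M).
$$
The function $\phi(\zeta)-\zeta$ is nonnegative, vanishes only at $0$ and $1/g$, and grows quadratically. So the entries on $S$ approach $\{0,1/g\}$ in mean square, and their average forces them to approach $1/g$. The second sum gives $\|\hat\beta_{S^c}\|_2\to0$. Hence the method succeeds. Finally, $\chi>1$ gives $U(\rho)>\rho$, so $\kappa_0>\gamma_g$.

(iii) Run Algorithm 1 with $b=0$, one stage of variance $\tau$, $f_1=-\Delta_0$ and $R=0$. With probability tending to one, its output $z$ satisfies $Xz=y$ and
$$
\|z\|_1/\sqrt M\le\sqrt{\kappa\gamma_g}+C\sqrt\tau,\qquad \|z\|_2\le C\sqrt\tau .
$$
If $\kappa>\gamma_g$ and $\tau$ is small, its penalty is below that of $\beta^*$ by a fixed amount. Failure follows as in (i).

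For the other direction we use the standard Gaussian width argument. Condition on $X_S$, which is independent of $X_{S^c}$. Let $w$ range over the unit vectors in the column space of $X_S$, and let $v$ range over the unit ball on $S^c$. With $G\sim N(0,1)$, the Sudakov--Fernique inequality gives
$$
\E\sup_{w,v}\big\{\langle w,Xv\rangle-\sqrt{2L}\|v\|_1\big\}
\le\sqrt{g|S|}+\big(p\,\E(|G|-\sqrt{2L})_+^2\big)^{1/2}=o(\sqrt n).
$$
Also, $|Xh_S|_2=(1+o_P(1))\|h_S\|_\Sigma$ uniformly in $h$, because $|S|=o(n)$. If $Xh=0$, taking $w$ parallel to $-Xh_S$ yields
$\|h_S\|_\Sigma\le\|h_{S^c}\|_1/\sqrt M+o_P(1)\|h\|_2$.
By \eqref{compat}, moving from $\beta^*$ to $\beta^*+h$ raises the convex penalty by at least
$$
\|h_{S^c}\|_1/\sqrt M-(1+2\lambda/g)\sqrt{k/(M\gamma_g)}\,\|h_S\|_\Sigma+\lambda\|h\|_2^2 .
$$
If $\kappa<\gamma_g$ and $\lambda>0$ is small, this is at least $\lambda\|h\|_2^2-o_P(1)\|h\|_2$. Success follows.

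(iv) For $\lambda_2=0$, \eqref{noridge} shows that the root of \eqref{root} is $O(g^{-2(1-q)/(2-q)})$. For $\lambda_2>0$, normalize $\mu=1$. Then
$$
\frac{\phi(\zeta)}{\zeta}=w\Big(\frac{\zeta}{\zeta_0}\Big),\qquad
w(u):=\frac{u^{q-1}+(1-q)u}{2-q},\qquad U(\rho)=\zeta_0U_1(\rho/\zeta_0),
$$
where $U_1(0)=0$ and $U_1'(z)=\min_{0<u<2z}w(u)/(1-u/(2z))$. On each interval $(0,C]$ we have $w(u)\ge1+c(u-1)^2$ for some $c>0$. Taking $u=1$ for an upper bound, and using $w(u)+u/(2z)$ for a lower bound, gives $U_1'(z)=1+1/(2z)+O(z^{-2})$ as $z\to\infty$. Therefore
\begin{equation}\label{U1}
U_1(z)=z+\tfrac12\log z+O(1)\quad(z\ge1),\qquad U_1(z)\le C(z+z^q)\quad(z>0).
\end{equation}
By (ii), only roots $\kappa\ge\gamma_g$ matter. Put $u=1/(g\zeta_0)$, so that the left side of \eqref{root} is $\kappa w(u)$. The second bound in \eqref{U1} gives $w(u)\le C(1+(gu)^{q-1})$. For large $g$, this confines $u$ to a fixed compact subset of $(0,\infty)$. The same bound then shows that $\kappa$ is bounded. By the first estimate in \eqref{U1},
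$$
\kappa w(u)=\sqrt{\kappa\gamma_g}+\frac{\log g}{2gu}+O(1/g).
$$
Since $C|u-1|(\log g)/g-c(u-1)^2\le O((\log g)^2/g^2)$, we obtain
$$
\kappa-\sqrt{\kappa\gamma_g}\le\frac{\log g}{2g}+O(1/g),
$$
with equality for $u=1$. The left side is $\frac12(\kappa-\gamma_g)+O((\kappa-\gamma_g)^2)$, and it is at least $\frac12(\kappa-\gamma_g)$. This proves both expansions.
\end{proof}

\section{Conclusions}\label{concl}

Under (A1)--(A4), we reduced the generalized elastic net to a deterministic problem whose loss $\V$ is the same for all correlation matrices and signals (Theorem \ref{main}). For the square-root loss and for interpolation, we computed $\V$ and the prediction error caused by overfitting (Theorem \ref{explicit}). In the noiseless grouped model, the two penalties together outperform the convex elastic net, and for large groups they outperform the $\ell_q$ penalty alone. The gain over the convex elastic net is $(\log g)/g$ to leading order, whatever the fixed $q\in(0,1)$ (Theorem \ref{group}).

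The results concern global minimizers. They do not say which stationary point a reweighted algorithm finds, and $G_n$ itself remains nonconvex. The limits require $\log(p/n)\to\infty$, and we have not derived convergence rates. Correlation matrices with unbounded spectrum, such as those of strong factor models, are not covered.

\end{document}
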